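# On the Joint Selection of Spectral Characterizations and Bandwidths by the Cross Validated Log Likelihood Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuda, Yajima and Tong expanded the cross validated log likelihood (CVLL) of a constrained spectral density matrix for Gaussian series, twice continuously differentiable spectra and deterministic bandwidths $m$ of order $n^\beta$, $1/2<\beta<2/3$. We give an expansion that is uniform over $n^\delta\le m\le n/2$, for any small $\delta>0$. It holds for linear processes of fixed dimension with moments of all orders and a continuous, positive definite spectrum. For spectra that are Hölder of order $\alpha\le2$, graph selection in this range is consistent if $m=o(n^{4\alpha/(4\alpha+1)})$. For $\alpha<1$, no other sequence $m=o(n)$ has this property. If the graph and the bandwidth are selected together, consistency holds for every nonconstant spectrum with $\alpha>1/3$. It fails for a spectrum that is Hölder of every order below $1/3$, and it fails for white noise.

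**Key Words.** multivariate time series; model selection; periodogram; data-driven bandwidth; partial correlation graph; Hölder continuity; consistency.

## 1 Introduction

Consider $n$ observations of a stationary series $\{X_t\}$ in $\mathbb R^r$ with spectral density matrix $f(\lambda)$. Many hypotheses on the components restrict the value of $f$ at each frequency, and take the form
$$G(\theta_0,f(\lambda))=f(\lambda)\quad\text{for all }\lambda. \tag{1}$$
Matsuda, Yajima and Tong (2006), henceforth MYT, call $G$ a *characterization*. They compare characterizations by a leave-one-out Whittle likelihood, the CVLL, built on averages of $m$ periodogram ordinates. We quote the manuscript version of their paper. Its main result, Theorem 2, states that under (1)
$$\mathrm{CVLL}(G,m)=\mathcal L_n+\frac n{2m}\mathrm{AMISE}(G)+o_p\Big(\frac nm\Big), \tag{2}$$
where $\mathcal L_n$ does not depend on $G$. The series is assumed Gaussian, $f$ twice continuously differentiable, and $m$ deterministic of order $n^\beta$ with $1/2<\beta<2/3$. From (2) they deduce consistent selection of the partial correlation graph of Dahlhaus (2000).

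For applications, MYT recommend minimizing the CVLL over $m$ too. Their theory does not cover this choice, which is random and typically of order $n^{4/5}$. Yajima and Matsuda (2009, Section 5) point out the same gap for related tests, where $1/2<\beta<3/4$, and leave it open. Eichler (2008) treats such tests for non-Gaussian series with deterministic bandwidths.

The CVLL as a bandwidth selector goes back to Hurvich (1985) and Beltrão and Bloomfield (1987). Robinson (1991) proved its asymptotic optimality for a smooth scalar spectrum, and Hsieh and Hurvich (2026) study a version localized at frequency zero. These papers do not compare constraints on a matrix spectrum. Graphs of growing dimension have been estimated by penalization or multiple testing (Jung *et al.*, 2015; Krampe and Paparoditis, 2022; Deb *et al.*, 2024), with tuning parameters of prescribed order.

We keep $r$ fixed and consider linear processes with moments of all orders and a continuous, positive definite spectrum. We expand the CVLL uniformly over $n^\delta\le m\le n/2$, and recover (2) as a special case. We then prove that the procedure recommended by MYT selects the true graph consistently whenever $f$ is nonconstant and Hölder of order greater than $1/3$. The exponent $1/3$ cannot be lowered.

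Section 2 sets up the criterion and Section 3 gives the expansions. Section 4 describes a class of examples that includes graphs. Section 5 contains the consistency theorems and Section 6 the counterexamples. The proofs and lemmas are in the Appendix.

## 2 The CVLL criterion

Let $\mathbb H$ be the real space of $r\times r$ Hermitian matrices, with inner product $\langle x,y\rangle=\mathrm{tr}(xy)$ and norm $|x|$. For $j\in\mathbb Z_n$ put
$$\lambda_j=\frac{2\pi j}n,\qquad f_j=f(\lambda_j),\qquad W_j=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-it\lambda_j},\qquad I_j=W_jW_j^*.$$
For even $m$, the leave-one-out average of a sequence on $\mathbb Z_n$ is
$$(K_mx)_j=\frac1m\sum_{0<|i|\le m/2}x_{j+i}.$$
With $J=\{1,\dots,[n/2]\}$ and $\hat g_j=G(\hat\theta,(K_mI)_j)$, the criterion is
$$\mathrm{CVLL}(G,m)=\sum_{j\in J}\{\log\det\hat g_j+\mathrm{tr}(I_j\hat g_j^{-1})\}. \tag{3}$$
It is set to $+\infty$ if some $\hat g_j$ is undefined or not positive definite. Replacing $\hat g_j$ by $f_j$ in (3) defines $\mathcal L_n$.

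We abbreviate $G(\theta_0,y)$ to $G(y)$, and write
$$\Psi(y)=G(y)^{-1},\qquad \ell(y,x)=\log\det G(y)+\langle x,\Psi(y)\rangle,$$
$$\mathrm{kl}(x,g)=\mathrm{tr}(xg^{-1})-\log\det(xg^{-1})-r.$$
Derivatives of $\ell$ in its first argument are denoted by $\partial\ell$ and $\partial^2\ell$. Finally, let
$$\phi_j=EI_j,\qquad \zeta_j=I_j-\phi_j,\qquad y=K_m\phi,\qquad u=K_m\zeta,$$
so that $K_mI=y+u$.

## 3 Asymptotic properties of the CVLL criterion

Following MYT, we say that $G$ is in *Category II* if (1) holds, and in *Category I* otherwise. We use these assumptions.

**A1** $X_t=\sum_{s\in\mathbb Z}A_s\varepsilon_{t-s}$ with $\sum|A_s|^2<\infty$. The $\varepsilon_t$ are i.i.d. $r$-vectors with mean zero, identity covariance and finite moments of all orders.

**A2** $f$ is continuous and positive definite. We fix a compact convex set $\mathcal K$ of positive definite matrices containing its range.

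**A3** $f$ is Hölder of order $\alpha\in(0,2]$ on the circle. For $\alpha>1$ this means that $f'$ is Hölder of order $\alpha-1$.

**A4** $m$ belongs to the set $\mathcal M_n$ of even integers in $[n^\delta,n/2]$, where $0<\delta\le2/5$ is fixed.

**A5** Near $\{\theta_0\}\times\mathcal K$, $G$ is positive definite and three times continuously differentiable. The estimator $\hat\theta$ does not depend on $m$, and $\hat\theta-\theta_0=O_p(n^{-1/2})$.

A centered Gaussian series satisfying A2 has the form A1, with transfer function $(2\pi f)^{1/2}$.

**Definition 1.** *Let $Z=Z(\lambda)$ be a centered random element of $\mathbb H$ with $EZ_{ab}Z_{cd}=f_{ad}f_{cb}$. For $G$ in Category II, put*
$$\mathrm{AMISE}(G)=\frac1{2\pi}\int_0^\pi E\,\mathrm{tr}\{(G'(f)[Z]\,f^{-1})^2\}\,d\lambda .$$

This is formula (7) of MYT without coordinates. Our first theorem requires only continuity of $f$.

**Theorem 1.** *Let $G$ be in Category II, with $\theta_0$ known or absent. Under A1, A2, A4 and A5,*
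$$\mathrm{CVLL}(G,m)=\sum_{j\in J}\{\ell(y_j,I_j)+\partial\ell(y_j,\phi_j)u_j\}+\frac n{2m}\mathrm{AMISE}(G)+\mathcal R_m, \tag{4}$$
*where, for every $\eta>0$,*
$$\max_{m\in\mathcal M_n}\big(|\mathcal R_m|-\eta\,n/m\big)_+=O_p(1).$$

The sum in (4) is affine in the periodogram. The remainder is $o_p(n/m)$ uniformly over any range $m=o(n)$, even where the bias is much larger than $n/m$. This precision is needed in Section 5. The next theorem is more explicit and allows $\theta_0$ to be estimated.

**Theorem 2.** *Let $G$ be in Category II, and put $\gamma_m=n/m+n(m/n)^{2\alpha}$. Under A1–A5, uniformly in $m\in\mathcal M_n$,*
$$\mathrm{CVLL}(G,m)=\mathcal L_n+\frac n{2m}\mathrm{AMISE}(G)+\sum_{j\in J}\mathrm{kl}(f_j,G(y_j))+o_p(\gamma_m). \tag{5}$$

**Corollary 1.** *Under the conditions of Theorem 2, (2) holds uniformly over $m\in\mathcal M_n$ with $m\le\bar m_n$, whenever $\bar m_n=o(n^{2\alpha/(2\alpha+1)})$.*

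**Corollary 2.** *Suppose in addition that $f$ is twice continuously differentiable, and put*
$$\mathrm B(G)=\frac{\pi^3}{144}\int_0^\pi\mathrm{tr}\{(G'(f)[f'']\,f^{-1})^2\}\,d\lambda.$$
*Then, uniformly over $m\in\mathcal M_n$ with $m\le\bar m_n=o(n)$,*
$$\mathrm{CVLL}(G,m)=\mathcal L_n+\frac n{2m}\mathrm{AMISE}(G)+\frac{m^4}{n^3}\mathrm B(G)+o_p\Big(\frac nm+\frac{m^4}{n^3}\Big).$$

Suppose that $\mathrm B(G)>0$. Among sequences $m=o(n)$ in $\mathcal M_n$, (2) then holds exactly when $m=o(n^{4/5})$. If $\bar m_n/n^{4/5}\to\infty$, the minimum of the CVLL over $m\le\bar m_n$ is
$$\mathcal L_n+\big\{5\,(\mathrm{AMISE}(G)/8)^{4/5}\,\mathrm B(G)^{1/5}+o_p(1)\big\}n^{1/5}.$$
So after the bandwidth is minimized out, such characterizations are ranked by $\mathrm{AMISE}^4\,\mathrm B$ and not by AMISE alone.

**Remark.** For $m\le\bar m_n=o(n)$, A5 is needed only near the range of $f$, since $G$ may be modified elsewhere by a smooth cutoff. Corollary 1 with $\alpha=2$ therefore contains Theorem 2 of MYT.

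## 4 Examples of characterizations

Let $L$ be a linear subspace of $\mathbb H$ that is closed under complex conjugation and contains a positive definite matrix. Let $\Pi$ be the orthogonal projection onto $L$. For positive definite $y$, define
$$\Psi_L(y)=\arg\min\{\langle y,k\rangle-\log\det k:\ k\in L,\ k>0\},\qquad G_L=\Psi_L^{-1}.$$
This is the maximum likelihood fit of a linear concentration model (Anderson, 1970; Dempster, 1972). We call $L$ a *linear characterization*. It is in Category II exactly when $f(\lambda)^{-1}\in L$ for all $\lambda$.

The objective is strictly convex and coercive. The minimizer is determined by $G_L(y)-y\perp L$. It depends only on $\Pi y$, and it is smooth by the implicit function theorem, so A5 holds.

Put $H_L(y)=-\Psi_L'(y)$ and $g=G_L(y)$. Differentiating the orthogonality condition gives
$$H_L(y)v\in L,\qquad \Pi\{g\,(H_L(y)v)\,g\}=\Pi v. \tag{6}$$
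Hence $H_L(y)$ is self-adjoint, vanishes on $L^\perp$ and is positive definite on $L$. Also $H_L(y)(gkg)=k$ for $k\in L$. Since $\partial\ell_L(y,x)v=\langle y-x,H_L(y)v\rangle$, we have
$$\ell_L(y+v,x)-\ell_L(y,x)=\int_0^1\langle y+sv-x,\ H_L(y+sv)v\rangle\,ds. \tag{7}$$

The covariance operator of $Z$ is $v\mapsto fvf$. In Category II, the integrand of the AMISE is $E\langle Z,H_L(f)Z\rangle$. This is the trace of $v\mapsto H_L(f)(fvf)$, which is a projection onto $L$. Thus
$$\mathrm{AMISE}(G_L)=\tfrac12\dim L.$$

**Example 1.** (no constraint) Take $L=\mathbb H$, of dimension $r^2$.

**Example 2.** (uncorrelated sub-series) Take for $L$ the block diagonal matrices with prescribed blocks.

**Example 3.** (second order time reversibility) Take for $L$ the real symmetric matrices, of dimension $r(r+1)/2$.

**Example 4.** (graphical models) For a graph with edge set $E$, take the matrices whose off-diagonal entries vanish outside $E$. The dimension is $r+2\sharp E$, which recovers the AMISE in Theorem 3 of MYT.

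## 5 Application to graphical models

Let $S$ be a finite family of linear characterizations. We assume that $S$ has a member $L_0$ in Category II that is contained in all its other members in Category II. For the family of all graphs, $L_0$ is the partial correlation graph.

**Theorem 3.** *Assume A1–A4 and let $\bar m_n=o(n^{4\alpha/(4\alpha+1)})$. With probability tending to one, $L_0$ is the unique minimizer of $\mathrm{CVLL}(\cdot,m)$ over $S$ for all $m\in\mathcal M_n$ with $m\le\bar m_n$.*

For $\alpha=2$ the range is $m=o(n^{8/9})$, well beyond the range of (2). We next let the criterion choose the bandwidth.

**Theorem 4.** *Assume A1–A4 with $\alpha>1/3$, and suppose that $f$ is not constant. With probability tending to one,*
$$\min_{m\in\mathcal M_n}\mathrm{CVLL}(L_0,m)<\min_{m\in\mathcal M_n}\mathrm{CVLL}(L,m)\qquad\text{for all }L\in S\setminus\{L_0\}.$$
*The selection of $L_0$ is also consistent if all candidates are compared at a common bandwidth minimizing $\mathrm{CVLL}(\mathbb H,\cdot)$.*

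**Corollary 3.** *Under the conditions of Theorem 4, let each graph be scored by its minimal CVLL over $\mathcal M_n$. Then exhaustive search and backward elimination of edges both return the partial correlation graph with probability tending to one.*

For backward elimination, apply Theorem 4 to pairs of graphs. With probability tending to one, a graph in Category II beats its proper supergraphs and every graph in Category I.

**Remark.** The following heuristic explains the exponents. The set of spectral matrices allowed by a graph is curved. Averaging out an oscillation of amplitude $a$ moves the estimate off this set by about $a^2$. A larger graph gains about $na^4$ from this and pays about $n/m$. The CVLL bandwidth can leave oscillations of amplitude $n^{-\alpha/(2\alpha+1)}$ unfitted while $n/m\approx n^{1/5}$. Gain and cost then balance at $\alpha=1/3$.

## 6 Counterexamples

In (i) and (ii) below, $r=3$ and $L_0$ is the chain with edges $\{1,2\}$ and $\{2,3\}$.

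**Theorem 5.**

(i) *Let $0<\alpha<1$. Suppose that $m_n\in\mathcal M_n$ is $o(n)$ but not $o(n^{4\alpha/(4\alpha+1)})$. There is a Gaussian series satisfying A1–A3, with partial correlation graph $L_0$, such that*
$$\limsup_nP\{\mathrm{CVLL}(\mathbb H,m_n)<\mathrm{CVLL}(L_0,m_n)\}=1.$$

(ii) *There is a Gaussian series satisfying A1 and A2, with partial correlation graph $L_0$ and a nonconstant spectrum that is Hölder of every order $\alpha<1/3$, such that*
$$\limsup_nP\Big\{\min_{m\in\mathcal M_n}\mathrm{CVLL}(\mathbb H,m)<\min_{m\in\mathcal M_n}\mathrm{CVLL}(L_0,m)\Big\}=1.$$

(iii) *For bivariate standard Gaussian white noise, joint minimization over graphs and $m\in\mathcal M_n$ includes the false edge with probability bounded away from zero as $n\to\infty$.*

## Discussion

Theorem 4 justifies the data-driven procedure of MYT for graphs and other linear characterizations. By Theorem 5, its smoothness exponent cannot be lowered and its exclusion of constant spectra cannot be dropped.

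We have not settled the endpoint $\alpha=1/3$, nor whether the range in Theorem 3 is optimal for $\alpha\ge1$. We have not tried to minimize the moment condition, and growing dimension is not treated.

## APPENDIX

### Proofs

The positive constants $c,C$ do not depend on $n,m,j$. The numbers $\eta,\tau>0$ are fixed and may be taken arbitrarily small. "Whp" means with probability tending to one, simultaneously for all bandwidths in $\mathcal M_n$.

Sums without a range run over $\mathbb Z_n$. For sequences, $\langle x,x'\rangle=\sum\langle x_j,x_j'\rangle$ and $\|x\|^2=\langle x,x\rangle$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

The functions $e_j(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^ne^{it(\lambda-\lambda_j)}$ are orthonormal on the circle. The Fejér measure $d\mu_j=|e_j|^2d\lambda$ satisfies $\phi_j=\int f\,d\mu_j$, so $\phi_j,y_j\in\mathcal K$. Put $\sigma_n^2=\max_j\int|f-f_j|^2d\mu_j$, which tends to zero by A2. Fejér means preserve Hölder constants, and $|e_j(\lambda)|\le C\min(n^{1/2},n^{-1/2}/|\lambda-\lambda_j|)$. Under A3 we therefore have
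$$|\phi_j-y_j|\le C(m/n)^\alpha,\qquad|\phi_j-f_j|\le Cn^{-\min(\alpha,1)}\log n,\qquad\sigma_n^2\le Cn^{-\min(2\alpha,1)}\log n. \tag{8}$$

Lemma 1(i) and a union bound show that any family of at most $n^2$ deterministic sequences $x$ satisfies, whp,
$$|\langle x,\zeta\rangle|\le n^\tau\|x\|\qquad\text{and}\qquad|\langle x,\zeta\rangle|\le\eta\|x\|^2+n^\tau. \tag{9}$$

**Proof of Theorem 1.** By Lemma 1(i), for every $p$,
$$\|u_j\|_p\le Cm^{-1/2},\qquad\|u_j-u_k\|_p\le C|j-k|^{1/2}/m,\qquad|y_j-y_k|\le C|j-k|/m. \tag{10}$$
Since $m\ge n^\delta$, $\max_{j,m}|u_j|\to0$ in probability. We may thus alter $\log\det G$ and $\Psi$ away from $\mathcal K$ so that they have three bounded derivatives on $\mathbb H$. Taylor's formula gives
$$\mathrm{CVLL}(G,m)=\sum_{j\in J}\{\ell(y_j,I_j)+\partial\ell(y_j,\phi_j)u_j\}+Q_m+\sum_{j\in J}\{\langle\zeta_j,q_j\rangle+O(|u_j|^3)\},$$
where
$$Q_m=\sum_{j\in J}\big\{\tfrac12\partial^2\ell(y_j,\phi_j)[u_j,u_j]+\langle\zeta_j,\Psi'(y_j)u_j\rangle\big\},$$
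$$q_j=\Psi(y_j+u_j)-\Psi(y_j)-\Psi'(y_j)u_j.$$

*The last sum.* We have $|q_j|\le C|u_j|^2$ and
$$|q_j-q_k|\le C|y_j-y_k||u_j|^2+C(|u_j|+|u_k|)|u_j-u_k|.$$
By (10), $\|q_j\|_p\le C/m$, and $\|q_j-q_k\|_p\le Cm^{-5/4}$ for $|j-k|\le\sqrt m$.

Divide $J$ into $O(n/\sqrt m)$ blocks of length at most $\sqrt m$. In a block starting at $k$, write
$$\sum_j\langle\zeta_j,q_j\rangle=\Big\langle\sum_j\zeta_j,q_k\Big\rangle+\sum_j\langle\zeta_j,q_j-q_k\rangle.$$
By Lemma 1(i) and Hölder's inequality, this has $L^8$ norm $O(m^{-3/4})$. The cubic terms have total $L^8$ norm $O(nm^{-3/2})$. The last sum therefore exceeds $\eta n/m$ in modulus with probability $O(m^{-2})$. Summing over $m\ge n^\delta$ shows that it is at most $\eta n/m$ whp.

*The mean of $Q_m$.* The map $g\mapsto\log\det g+\mathrm{tr}(fg^{-1})$ is stationary at $g=f$. Hence $\partial^2\ell(f,f)[v,v]=\mathrm{tr}\{(G'(f)[v]f^{-1})^2\}$. By continuity and Lemma 2,
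$$\Big|EQ_m-\frac n{2m}\mathrm{AMISE}(G)\Big|\le\chi(m/n)\frac nm+C\le\eta\frac nm+C_\eta,$$
where $\chi$ is a bounded function with $\chi(0+)=0$.

*The fluctuation of $Q_m$.* Write $Q_m=\langle\zeta,\mathcal C_m\zeta\rangle$, with $\mathcal C_m=K_mY_mK_m+\tilde Y_mK_m$. The operators $Y_m,\tilde Y_m$ are block diagonal and bounded. For $m,m'\in[M,2M]$ they change by $O(|m-m'|/M)$ in operator norm. Moreover,
$$\|K_m\|\le1,\qquad\|K_m\|_{HS}^2=r^2n/m,\qquad\|K_m-K_{m'}\|_{HS}^2=r^2n\,|1/m-1/m'|.$$
Lemma 1(ii) shows that $\tilde Q_m=Q_m-EQ_m$ satisfies
$$\|\tilde Q_m\|_4\le C(n/M)^{1/2},\qquad\|\tilde Q_m-\tilde Q_{m'}\|_4\le C(n/M)^{1/2}(|m-m'|/M)^{1/2}.$$
Bisect $[M,2M]$ repeatedly. The largest of the $2^l$ increments at level $l$ has $L^4$ norm at most $C2^{-l/4}(n/M)^{1/2}$. Summing over $l$ gives $\|\max_{M\le m\le2M}|\tilde Q_m|\|_4\le C(n/M)^{1/2}$. Finally $(x-z)_+\le x^4/z^3$ for $x,z>0$, so
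$$E\max_m\big(|\tilde Q_m|-\eta n/m\big)_+\le C\eta^{-3}\sum_{M\le n,\ M\text{ dyadic}}M/n\le C\eta^{-3}.\qquad\square$$

**Proof of Theorem 2 and Corollaries 1 and 2.** We have $\gamma_m\ge n^{1/(2\alpha+1)}$. By (8), uniformly in $m$,
$$\|\phi-f\|^2=o(\gamma_m),\qquad\|y-f\|^2=O(\gamma_m).$$
First take $\hat\theta=\theta_0$. Then
$$\sum_{j\in J}\ell(y_j,I_j)=\mathcal L_n+\sum_{j\in J}\mathrm{kl}(f_j,G(y_j))+\sum_{j\in J}\langle\zeta_j+\phi_j-f_j,\ \Psi(y_j)-f_j^{-1}\rangle.$$
The part containing $\phi_j-f_j$ is $o(\gamma_m)$ by the Cauchy–Schwarz inequality. The part containing $\zeta_j$ is $O(n^\tau\gamma_m^{1/2})$ whp, by (9). So is $\sum_{j\in J}\partial\ell(y_j,\phi_j)u_j$, because $\partial\ell(f_j,f_j)=0$. For small $\tau$, (4) now gives (5).

Replacing $\theta_0$ by $\hat\theta$ changes the criterion by
$$(\hat\theta-\theta_0)\cdot\sum_{j\in J}\partial_\theta\ell(y_j+u_j,I_j)+O_p(1),$$
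uniformly in $m$. Since $\partial_\theta\ell(f_j,f_j)=0$, the sum equals
$$\sum_{j\in J}\langle I_j-f_j,\partial_\theta\Psi(f_j)\rangle+O\Big(\sum(1+|I_j|)\,|y_j+u_j-f_j|\Big).$$
We have $\|I\|^2=O_p(n)$, and $\|u\|^2\le n^{2\tau}n/m$ whp. The last display is therefore $O_p(n^{1/2+\tau}\gamma_m^{1/2})$ uniformly in $m$, and the change is $o_p(\gamma_m)$. This proves Theorem 2.

Corollary 1 follows from $\mathrm{kl}(f_j,G(y_j))\le C|y_j-f_j|^2$. For Corollary 2, insert
$$y_j-f_j=\frac{\pi^2m^2}{6n^2}f''(\lambda_j)+o(m^2/n^2)+O(n^{-1}\log n)$$
into the second order expansion of $\mathrm{kl}$. $\square$

**Proof of Theorem 3.** For any $L$, the bounds $\max|u_j|=o_p(1)$, $\sum|I_j|=O_p(n)$ and (9) give
$$\mathrm{CVLL}(L,m)=\sum_{j\in J}\ell_L(y_j,f_j)+o_p(n)$$
uniformly on $\mathcal M_n$. By the definition of $\Psi_L$,
$$\ell_L(y_j,f_j)\ge\ell_L(f_j,f_j)=\log\det f_j+r+\mathrm{kl}(f_j,G_L(f_j)).$$
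A member of Category I, at any bandwidth, therefore exceeds by $cn$ the criterion of $L_0$ at any bandwidth $o(n)$, whp.

Now let $L$ be in Category II, and define the deterministic sequence
$$\psi_L^m=\Psi_L(y)-K_m\{H_L(y)(\phi-y)\}.$$
The summands in (4) at $j$ and $-j$ agree, by conjugation symmetry. Those at $0$ and $n/2$ are $O_p(1)$ uniformly in $m$. As $K_m$ is self-adjoint, Theorem 1 gives, whp,
$$\Big|\mathrm{CVLL}(L,m)-\frac12\sum\ell_L(y_j,\phi_j)-\frac12\langle\psi_L^m,\zeta\rangle-\frac{n\dim L}{4m}\Big|\le\eta\frac nm+n^\tau. \tag{11}$$

Suppose that $L\supsetneq L_0$. We combine (11), (9) and Lemma 3, taking $\eta$ small. In the notation of that lemma, whp
$$\mathrm{CVLL}(L,m)-\mathrm{CVLL}(L_0,m)\ge\frac n{8m}-C\sum s_j^4-Cn^\tau.$$
Let $\Pi_0$ be the projection onto $L_0$. Since $G_{L_0}(f_j)=f_j$, we have $|f_j-G_{L_0}(y_j)|\le C|\Pi_0(f_j-y_j)|$. Thus $s_j\le C|\Pi_0(\phi_j-y_j)|+C\sigma_n$, and whp
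$$\mathrm{CVLL}(L,m)-\mathrm{CVLL}(L_0,m)\ge\frac n{8m}-C\sum|\Pi_0(\phi_j-y_j)|^4-Cn\sigma_n^4-Cn^\tau. \tag{12}$$
For $m\le\bar m_n$ we have $n(m/n)^{4\alpha}=o(n/m)$, and $n/m\ge n^{1/(4\alpha+1)}$ for large $n$. By (8), the right side of (12) is positive for small $\tau$ and large $n$. $\square$

**Proof of Theorem 4.** We may assume that $1/3<\alpha<1/2$. Fix $L\supseteq L_0$, and drop it from the notation. Put
$$b=\Pi(\phi-y),\qquad D(m)=\sum\{\ell(y_j,\phi_j)-\ell(\phi_j,\phi_j)\}.$$
By (7), $c\|b\|^2\le D(m)\le C\|b\|^2$. We use the norm $\|\cdot\|_{-,M}$ and the multipliers $\kappa_k$ defined before Lemma 4.

The function $\Pi f$ is not constant, since $f=G_L(f)$ depends only on $\Pi f$. It thus has a nonzero Fourier coefficient at some fixed $t\ne0$. The corresponding discrete coefficient of $\Pi\phi$ converges to it. Also $1-\kappa_{m/2}(2\pi t/n)\ge c(m/n)^2$ by (18). Hence, for large $n$ and all $M\le n$,
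$$\|b\|^2\ge\|b\|_{-,M}^2\ge cm^4/n^3. \tag{13}$$

*A rough bound.* We have $\|\psi^m-\Psi(\phi)\|^2\le CD(m)$. By (9) and (11), whp the criterion minus a term free of $m$ lies between $D(m)/4-Cn^\tau$ and $D(m)+Cn/m+Cn^\tau$.

From now on let $m$ be a minimizer of $\mathrm{CVLL}(L,\cdot)$. Compare it with a bandwidth of order $n^{2/5}$ in $\mathcal M_n$. By (8) and (13), whp
$$D(m)\le Cn^{3/5},\qquad m\le Cn^{9/10}. \tag{14}$$

*Comparison with all smaller bandwidths.* For $1\le k\le m/2$ we have, whp,
$$D(m)-D(2k)\le\eta\|\psi^m-\psi^{2k}\|^2+Cn/k+Cn^\tau.$$
If $2k\in\mathcal M_n$, this follows from the minimality of $m$, (11) and (9). If $2k<n^\delta$, it follows from (14), since $D(2k)\ge0$ and $\delta\le2/5$.

Average this inequality over $k\le M$ and apply Lemma 4. For small $\eta$, the term in $\psi$ is absorbed. We obtain
$$\|b\|_{-,M}^2\le Cn^{1+\tau}/M\qquad\text{for all }1\le M\le c_0m. \tag{15}$$
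So the local averages of the bias are, on every such scale, hardly larger than those of noise. Davies and Kovac (2001) impose a condition of this kind on residuals; here it follows from minimality. With $M=[c_0m]$, (13) and (15) give
$$n/m\ge cn^{(1-\tau)/5}. \tag{16}$$

*The fourth powers of the bias.* Let $M^*$ be the largest power of two not exceeding $c_0m$. Use the dyadic decomposition
$$b=(1-K_2)b+\sum_{M=1,2,4,\dots,M^*/2}(K_{2M}-K_{4M})b+K_{2M^*}b.$$
Assign the scale $M=1$ to the first piece and $M=M^*$ to the last. Each piece $x$ of scale $M$ satisfies
$$\max_j|x_j|\le C(M/n)^\alpha,\qquad\|x\|^2\le Cn^{1+\tau}/M.$$
The first bound holds because $|b_j-b_k|\le C(|j-k|/n)^\alpha$ and, for the last piece, $|b_j|\le C(m/n)^\alpha$. The second is trivial for the first piece. For the others it follows from (15) and (18). Therefore
$$\sum|x_j|^4\le C\min\{n(M/n)^{4\alpha},\ n^\tau(n/M)^{1-2\alpha}\}\le Cn^{\tau+(1-2\alpha)/(1+2\alpha)}.$$
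Here the first term of the minimum is used for $M\le n^{2\alpha/(2\alpha+1)}$, and the second for larger $M$. By Minkowski's inequality,
$$\sum|b_j|^4\le Cn^{\tau+(1-2\alpha)/(1+2\alpha)}\log^4n.$$
Since $\alpha>1/3$, we have $(1-2\alpha)/(1+2\alpha)<1/5$. By (16), the last sum is $o(n/m)$ when $\tau$ is small.

Now $|\Pi_0(\phi_j-y_j)|\le|b_j|$ and $n\sigma_n^4\to0$. So (12) shows that, at the bandwidth chosen by $L$, $L_0$ beats every other member of Category II. This bandwidth is $o(n)$, and Category I is excluded as in the proof of Theorem 3. Taking $L\in S$ and $L=\mathbb H$ gives the two assertions. $\square$

**Proof of Theorem 5.** Let $F(x)$ be the $3\times3$ matrix with entries $x^{|i-k|}$. For $|x|<1$ it is positive definite with a tridiagonal inverse. In (i) and (ii) we take $f=F(\rho)$, where
$$\rho(\lambda)=\sum_ia_i\cos t_i\lambda,\qquad a_i>0,\quad\sum a_i\le1/10,\quad t_{i+1}\ge2t_i.$$
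The graph is the chain. We let $\mathcal K$ contain all $F(x)$ with $|x|\le1/10$. If $\alpha<1$ and $a_it_i^\alpha$ is bounded, then A3 holds, since $\sum a_i\min(2,t_i|h|)\le C|h|^\alpha$.

The pair $(a_i,t_i)$ will be a function of a sample size $n_i$. The $n_i$ are chosen inductively and may grow as fast as we wish. At $n=n_i$ we drop the index, put $\Lambda=\log n$, and write
$$\rho=\rho_0+a\cos t\lambda+\rho_1. \tag{17}$$
Here $\rho_0$ consists of the earlier terms and $\rho_1$ of the later ones. We arrange that $\rho_0$ has degree at most $\Lambda^{1/2}$ and that $|\rho_1|\le1/n$. Then $|\rho_0'|\le\Lambda^{1/2}$ and $|\rho_0''|\le\Lambda$.

(i) Take the $n_i$ from a subsequence on which $m=m_n\ge cn^{4\alpha/(4\alpha+1)}$. Put
$$t=\lceil 2n/(\epsilon_0m)\rceil,\qquad a=A(m/n)^\alpha,$$
with $\epsilon_0$ from Lemma 5 and the constant $A$ so large that $ma^4\ge40$. Then $at^\alpha$ is bounded. Also $a\to0$, $t/n\to0$ and $(m/n+n^{-1/2})/a\to0$.

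Since $\rho_0$ is fixed before $n_i$ is chosen, we can ensure that $\epsilon\le\epsilon_0$ in Lemma 5. That lemma bounds the difference of the two criteria by $-na^4/40+Cn^\tau$. This is negative for small $\tau$, because $na^4\ge cn^{1/(4\alpha+1)}$.

(ii) Put $a=n^{-1/5}\Lambda$ and $t=\lceil n^{3/5}\Lambda^3\rceil$. Then $at^\alpha\to0$ for every $\alpha<1/3$, and
$$na^4=n^{1/5}\Lambda^4,\qquad na^2/t\le1/\Lambda.$$
Let $m^*\in\mathcal M_n$ satisfy $m^*\sim n^{4/5}$. At this bandwidth $\epsilon\to0$, so Lemma 5 gives, whp,
$$\mathrm{CVLL}(\mathbb H,m^*)\le\mathrm{CVLL}(L_0,m^*)-cn^{1/5}\Lambda^4.$$
It remains to show that no bandwidth improves on $m^*$ for $L_0$ by more than $O(n^{1/5}\Lambda^2)$.

Put $y_j^0=F(\rho_0(\lambda_j))$, $H^0=H_{L_0}(y^0)$, $z=\Pi_0(\phi-y^0)$ and $v=\Pi_0(y-y^0)$. Let $N$ be the adjacency matrix of the chain. By (18), for every $m\in\mathcal M_n$,
$$z_j=a(1-t/n)\cos(t\lambda_j)\,N+O(\Lambda/n),$$
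$$v_j=((K_m-1)\rho_0)_j\,N+O\Big(\frac{an}{mt}+\frac\Lambda n\Big).$$
The partial sums of $\cos t\lambda_j$ are $O(n/t)$. The sequences $H^0$ and $(K_m-1)\rho_0$ are bounded and have total variation $O(\Lambda^{1/2})$. Summation by parts gives, uniformly in $m$,
$$|\langle z,H^0v\rangle|\le C\Big(\frac{a\Lambda^{1/2}n}t+\frac{n^2a^2}{mt}+\Lambda\Big)=O(n^{1/5})+o(n/m),$$
$$|(K_m\{H^0z\})_j|\le Ca\min\Big(1,\frac{\Lambda^{1/2}n}{mt}\Big)+\frac{C\Lambda}n.$$
The second bound implies $\|K_m\{H^0z\}\|^2=o(n/m)$, so
$$\|\psi_{L_0}^m-\Psi_{L_0}(y^0)\|^2\le C\|v\|^2+o(n/m).$$
Since $\max|z_j|\to0$, (7) shows that
$$c\|v\|^2\le\sum\{\ell_{L_0}(y_j,\phi_j)-\ell_{L_0}(y_j^0,\phi_j)\}+\langle z,H^0v\rangle\le C\|v\|^2.$$
Insert these bounds into (11) and use (9). Whp,
$$-Cn^{1/5}\le\mathrm{CVLL}(L_0,m)-\frac12\sum\ell_{L_0}(y_j^0,I_j)\le C\big(\|v\|^2+n/m+n^{1/5}\big).$$
At $m^*$ we have $|(K_m-1)\rho_0|\le C\Lambda n^{-2/5}$, so the upper bound is $O(n^{1/5}\Lambda^2)$. This proves (ii).

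(iii) Let $P_h$ be the law of Gaussian white noise with unit variances and correlation $h/\sqrt n$, and let $\mathcal L_n^h$ be the corresponding $\mathcal L_n$. For a constant spectrum, the sum in (4) reduces to $\mathcal L_n$.

The CVLL of the empty graph is a sum of two univariate criteria. The law of each under $P_h$ does not depend on $h$. By Theorem 1, the minimum of this CVLL over $m$ is at least $\mathcal L_n^0-O_p(1)$, with a bound free of $h$.

For the complete graph, $\mathrm{CVLL}-\mathcal L_n^h$ is invariant under invertible linear maps of the data, so its law is free of $h$. At the largest $m\in\mathcal M_n$ it is $O_p(1)$, by Theorem 1.

By Parseval's identity, $\mathcal L_n^0-\mathcal L_n^h=\log(dP_h/dP_0)+o_p(1)$, which converges in law to $N(h^2/2,h^2)$ under $P_h$. For a large fixed $h$, the edge is therefore selected with $P_h$-probability at least $1/2$ for all large $n$. Since $P_h$ is contiguous to $P_0$, the $P_0$-probability is bounded away from zero. $\square$

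### Lemmas

**Lemma 1.** *Assume A1 and A2, and let $p\ge2$. For deterministic $x\in\mathbb H^n$ and a deterministic linear operator $\mathcal C$ on $\mathbb H^n$:*

(i) $\|\langle x,\zeta\rangle\|_p\le C_p\|x\|$;

(ii) $\|\langle\zeta,\mathcal C\zeta\rangle-E\langle\zeta,\mathcal C\zeta\rangle\|_p\le C_p\|\mathcal C\|_{HS}$.

**Proof.** We first show that a polynomial $Q$ of degree at most four in the real and imaginary parts of $W=(W_j)$ satisfies
$$\|Q-EQ\|_p\le C_p\sum_{d=1}^4\|E\nabla^dQ(W)\|_{HS}.$$
This is an elementary relative of the inequalities of Adamczak and Wolff (2015).

Suppose first that $Q$ is a polynomial in finitely many $\varepsilon_s$. Define the Appell polynomials by the formal series $\sum_\beta\pi_\beta(x)z^\beta/\beta!=e^{z\cdot x}/Ee^{z\cdot\varepsilon_0}$. They form a basis, and $E\partial^{\beta'}\pi_\beta(\varepsilon_0)=\beta!\,1_{\beta=\beta'}$. Hence
$$Q=\sum_{\beta=(\beta_s)}\frac{E\partial^\beta Q}{\beta!}\prod_s\pi_{\beta_s}(\varepsilon_s).$$
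Group the nonconstant terms by the ordered list of their nonzero $\beta_s$. There are boundedly many groups. Each is a multilinear sum over $s_1<\dots<s_l$, $l\le4$, with independent centered factors.

For martingale differences, Burkholder's inequality gives $\|\sum d_s\|_p^2\le C_p\sum\|d_s\|_p^2$. Applying it $l$ times bounds each group by a constant times the $\ell^2$ norm of its coefficients. This is the claim with derivatives taken in $\varepsilon$. The linear map $\varepsilon\mapsto W$ has bounded operator norm because $f$ is bounded, so the chain rule gives the claim with derivatives in $W$. Truncation of the series in A1 extends it to infinitely many $\varepsilon_s$.

In (i), the expected gradient is zero and the Hessian is block diagonal with norm $O(\|x\|)$.

In (ii), take $\mathcal C$ symmetric. We have $\|\nabla^4Q\|_{HS}\le C\|\mathcal C\|_{HS}$ and $E\nabla^3Q=0$. Since $\nabla^2\zeta_j$ is constant and $E\zeta=0$, the $(j,k)$ block of $E\nabla^2Q$ is $2E\langle\nabla\zeta_j,\mathcal C_{jk}\nabla\zeta_k\rangle=O(|\mathcal C_{jk}|)$. The $j$th block of $E\nabla Q$ is $2E\langle\nabla\zeta_j,(\mathcal C\zeta)_j\rangle$. By (i) and the Cauchy–Schwarz inequality, its square is $O(\sum_k|\mathcal C_{jk}|^2)$. $\square$

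**Lemma 2.** *Assume A1, A2 and A4. There is a bounded function $\chi$ with $\chi(0+)=0$ such that, for $m<j<n/2-m$,*
$$|mE\zeta_{j,ab}u_{j,cd}|+|mEu_{j,ab}u_{j,cd}-f_{j,ad}f_{j,cb}|\le\chi(m/n).$$
*The left side is bounded for all $j$.*

**Proof.** Put $\Gamma_{kl}=EW_kW_l^*=\int e_k\bar e_lf\,d\lambda$. For $l\ne k$, $f$ may be replaced by $f-f_k$ in this integral. Bessel's inequality then gives $\sum_{l\ne k}|\Gamma_{kl}|^2\le\sigma_n^2$.

Write $W_k=\sum_sB_{ks}\varepsilon_s$, where $B_{ks}=(2\pi)^{-1}\int e_k(\lambda)A(\lambda)e^{-is\lambda}d\lambda$ and $A(\lambda)=\sum A_se^{-is\lambda}$ is bounded. The moment–cumulant formula gives
$$E\zeta_{k,ab}\zeta_{l,cd}=\Gamma_{kl,ad}\Gamma_{lk,cb}+\Gamma_{k,-l,ac}\overline{\Gamma_{k,-l,bd}}+O\Big(\sum_s|B_{ks}|^2|B_{ls}|^2\Big).$$
Here $\sum_s|B_{ks}|^2\le C$. Moreover, for every $s$,
$$\sum_{|l-j|\le m/2}|B_{ls}|^2\le C(m/n)\log^2(n/m).$$
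To see this, split the integral defining $B_{ls}$ at $|\lambda-\lambda_j|=2\pi m/n$. The inner parts contribute $O(m/n)$ by Bessel's inequality. Each outer part is $O(n^{-1/2}\log(n/m))$.

Now sum the covariance formula over the window of $j$. For $m<j<n/2-m$, no two indices in the window satisfy $k\equiv-l$. The only terms that are not small are therefore $\phi_{k,ad}\phi_{k,cb}$, from $k=l$. They are absent from $E\zeta_{j,ab}u_{j,cd}$, and they give the main term of $Eu_{j,ab}u_{j,cd}$ by continuity of $f$. For the other $j$, use $\sum_l|\Gamma_{kl}|^2\le C$. $\square$

**Lemma 3.** *Let $L_0\subset L$ be in Category II. Put*
$$\nu_j=\Psi_L(y_j)-\Psi_{L_0}(y_j),\qquad s_j^2=\int|f-G_{L_0}(y_j)|^2d\mu_j.$$
*Then*
$$\ell_L(y_j,\phi_j)-\ell_{L_0}(y_j,\phi_j)\ge c|\nu_j|^2-Cs_j^4,\qquad\|\psi_L^m-\psi_{L_0}^m\|^2\le C\sum(|\nu_j|^2+s_j^4).$$

**Proof.** Drop $j$, and put $g_0=G_{L_0}(y)$, $g=G_L(y)$ and $k=\int(f^{-1}-g_0^{-1})\,d\mu$. Then $k\in L_0$ and $|k|\le Cs$. Expanding the matrix inverse gives
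$$\phi-g_0=-g_0kg_0+O(s^2),\qquad g-g_0=-g_0\nu g_0+O(|\nu|^2).$$
Since $g-g_0\perp L_0$, we have $\langle g_0kg_0,\nu\rangle=O(s|\nu|^2)$. Hence
$$\ell_L(y,\phi)-\ell_{L_0}(y,\phi)=\mathrm{kl}(g_0,g)+\langle\phi-g_0,\nu\rangle\ge c|\nu|^2-Cs^2|\nu|-Cs|\nu|^2.$$
As $\nu$ is bounded, the first assertion follows.

By (6),
$$H_{L_0}(y)(\phi-y)=H_{L_0}(y)(\phi-g_0)=-k+O(s^2).$$
Likewise $\phi-g=-gkg+O(|\nu|+s^2)$ gives $H_L(y)(\phi-y)=-k+O(|\nu|+s^2)$. Subtracting, and using $\|K_m\|\le1$, proves the second assertion. $\square$

For the next lemma, let $\hat x(\xi)$ be the unitary discrete Fourier transform of a sequence, with $\xi\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$. The operator $K_{2k}$ has multiplier
$$\kappa_k(\xi)=\frac1k\sum_{i=1}^k\cos i\xi=\frac{\sin((k+1/2)\xi)}{2k\sin(\xi/2)}-\frac1{2k}.$$
These two expressions show that
$$|\kappa_k|\le\frac C{1+k|\xi|},\qquad c\min(1,k^2\xi^2)\le1-\kappa_k\le C\min(1,k^2\xi^2). \tag{18}$$
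For an integer $M\ge1$, put $w(\xi)=(1+M^2|e^{i\xi}-1|^2)^{1/2}$, which is of order $1+M|\xi|$. Define $\|x\|_{\pm,M}^2=\sum_\xi w(\xi)^{\pm1}|\hat x(\xi)|^2$.

**Lemma 4.** *Assume A2 and A3, and let $b$, $D$ and $\psi$ be as in the proof of Theorem 4. There is $c_0\in(0,1/2)$ such that, for $m\le c_0n$ and $1\le M\le c_0m$,*
$$\frac1M\sum_{k=1}^M\{D(m)-D(2k)\}\ge c\|b\|_{-,M}^2-\frac{Cn\log n}M,$$
$$\frac1M\sum_{k=1}^M\|\psi^m-\psi^{2k}\|^2\le C\|b\|_{-,M}^2.$$

**Proof.** We drop $M$ from the norms, and regard $w$ also as a Fourier multiplier.

*Averages of the multipliers.* With $\operatorname{sinc}x=\sin x/x$, we have $\kappa_k(\xi)=\operatorname{sinc}(x\xi)+O(1/k)$ for $k-1\le x\le k$. Moreover,
$$\int_0^X\big(\operatorname{sinc}x-\tfrac12\operatorname{sinc}^2x\big)\,dx\ge c\min(X,1).$$
For $X\le\pi$, the integrand is at least $\frac12\operatorname{sinc}x$. For $X\ge\pi$, we have $\int_0^X\operatorname{sinc}\ge\int_0^{2\pi}\operatorname{sinc}>1.4$, while $\frac12\int_0^\infty\operatorname{sinc}^2=\pi/4$. Together with (18), this gives
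$$\frac1M\sum_{k=1}^M\big(\kappa_k-\tfrac12\kappa_k^2\big)\ge\frac cw-\frac{C\log n}M,\qquad\frac1M\sum_{k=1}^M\kappa_k^2\le\frac Cw. \tag{19}$$

*Commutators.* Let $H$ and $R$ act on $L$-valued sequences by multiplication by $H_L(y_j)$ and its square root on $L$. Let $T$ be the shift and $\Delta=T-1$. By (10), $\|[R,T^i]\|\le C|i|/m$. Furthermore,
$$\|wx\|^2=\|x\|^2+M^2\|\Delta x\|^2,\qquad\Delta K_{2k}=\frac{T^{k+1}-T+1-T^{-k}}{2k},$$
$$\Delta[R,K_{2k}]=[\Delta,R]K_{2k}+[R,\Delta K_{2k}].$$
For $k\le M$ it follows that $\|w[R,K_{2k}]\|\le CM/m$. The commutator is skew-adjoint, so $\|[R,K_{2k}]w\|$ has the same bound. The three lines theorem gives $\|w^{1/2}Yw^{1/2}\|^2\le\|wY\|\,\|Yw\|$ for every operator $Y$. Hence
$$\|[R,K_{2k}]x\|_+\le C(M/m)\|x\|_-.$$
Similarly, $R^{\pm1}$ and $wR^{\pm1}w^{-1}$ are bounded. By interpolation and duality, $R^{\pm1}$ are bounded for both $\|\cdot\|_+$ and $\|\cdot\|_-$.

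*The change of the fit.* Put $v_k=\Pi(K_{2k}-K_m)\phi$. Then $v_k=K_{2k}b+z_k$, where $z_k=\Pi(K_{2k}-1)K_m\phi$. Thus $\hat z_k(0)=0$, and for $\xi\ne0$,
$$\hat z_k=\frac{(\kappa_k-1)\kappa_{m/2}}{1-\kappa_{m/2}}\,\hat b.$$
By (18), the multiplier is $O(M^2/m^2)$ if $m|\xi|\le1$. Otherwise it is $O(\min(1,M^2\xi^2)/(m|\xi|))$. In both cases it is $O(M/(mw))$, so $\|z_k\|_+\le C(M/m)\|b\|_-$. With $\tilde b=Rb$, we conclude that
$$Rv_k=K_{2k}\tilde b+d_k,\qquad\|d_k\|\le\|d_k\|_+\le C(M/m)\|b\|_-.$$
By (19), $M^{-1}\sum_k\|v_k\|^2\le C\|b\|_-^2$.

*Conclusion.* The entries of $b$ and $v_k$ are $O((m/n)^\alpha)$. Hence (7) gives
$$\begin{aligned}D(m)-D(2k)&=\langle\tilde b,Rv_k\rangle-\tfrac12\|Rv_k\|^2+O\big((m/n)^\alpha\|v_k\|^2\big)\\&=\langle\tilde b,K_{2k}\tilde b\rangle-\tfrac12\|K_{2k}\tilde b\|^2+O\big((M/m)\|b\|_-^2+(m/n)^\alpha\|v_k\|^2\big).\end{aligned}$$
Average over $k$, and use (19), $\|\tilde b\|_-\ge c\|b\|_-$ and $\|\tilde b\|^2\le Cn$. For small $c_0$ the error terms are absorbed, which proves the first assertion.

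Finally, $\Psi_L$ and $H_L$ are Lipschitz functions of $\Pi y$ on $\mathcal K$. Therefore
$$\|\psi^m-\psi^{2k}\|\le C\|v_k\|+\|K_m(Hb)\|+\|K_{2k}(Hb)\|.$$
The second assertion follows from (18), (19) and $\|Hb\|_-\le C\|b\|_-$. $\square$

**Lemma 5.** *In the setting of (17), put*
$$\epsilon=\frac n{mt}+\frac tn+a+\frac{\sup|\rho_0'|\,(m/n+n^{-1/2})+\sup|\rho_1|}a.$$
*There is an absolute constant $\epsilon_0>0$ such that, whp along $n_i$, every $m\in\mathcal M_n$ with $\epsilon\le\epsilon_0$ satisfies*
$$\mathrm{CVLL}(\mathbb H,m)-\mathrm{CVLL}(L_0,m)\le-na^4/20+n/m+Cn^\tau.$$

**Proof.** Put $\bar\mu=K_m\mu$ and
$$x_j=\int\rho\,d\bar\mu_j,\qquad V_j=\int(\rho-x_j)^2d\bar\mu_j,\qquad U_j=\int(\rho-x_j)^2d\mu_j.$$
The second moments of $\mu_j$ and $\bar\mu_j$ about $\lambda_j$ are $O(m^2/n^2+1/n)$. So in $L^2$ of either measure, $\rho$ is within $O(\epsilon a)$ of $\rho_0(\lambda_j)+a\cos t\lambda$.

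For $s=t$ and $s=2t$ we have $\int\cos s\lambda\,d\mu_j=(1-s/n)\cos s\lambda_j$. By (18), $\int\cos s\lambda\,d\bar\mu_j=O(\epsilon)$. Consequently
$$x_j=\rho_0(\lambda_j)+O(\epsilon a),\qquad V_j=a^2\{\tfrac12+O(\epsilon)\},\qquad U_j=a^2\{\cos^2t\lambda_j+O(\epsilon)\}.$$

Drop $j$. We have $G_{L_0}(y)=F(x)$, and $y$ differs from $F(x)$ only by $V$ in the entries $(1,3)$ and $(3,1)$. Subtract $x$ times the second coordinate from the first and from the third. This change of basis has determinant one, and it splits off the second coordinate in both $y$ and $F(x)$.

Put $q=1-x^2$. The remaining $2\times2$ blocks of $F(x)$, $y$ and $\phi$ have diagonal entries $q$, $q$ and $q'=q+O(a)$, respectively. Their off-diagonal entries are $0$, $V$ and $U$. Thus
$$\ell_{\mathbb H}(y,\phi)-\ell_{L_0}(y,\phi)=\log\Big(1-\frac{V^2}{q^2}\Big)+\frac{2qq'-2UV}{q^2-V^2}-\frac{2q'}q=\frac{V^2-2UV}{q^2}+O(a^5).$$
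Since $0.99\le q\le1$, the sum over $\mathbb Z_n$ is at most
$$na^4\Big\{\frac1{4(0.99)^2}-\frac12+O(\epsilon)\Big\}\le-\frac{na^4}5$$
when $\epsilon_0$ is small.

In Lemma 3 we have $\nu_j=O(a^2)$ and $s_j^2\le CU_j=O(a^2)$. Hence $\|\psi_{\mathbb H}^m-\psi_{L_0}^m\|^2\le Cna^4$. As $\dim\mathbb H-\dim L_0=2$, the result follows from (11) and (9). $\square$

## References

[1] Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* **162**, 531–586.

[2] Anderson, T.W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In *Essays in Probability and Statistics*, 1–24. University of North Carolina Press.

[3] Beltrão, K.I. and Bloomfield, P. (1987). Determining the bandwidth of a kernel spectrum estimate. *J. Time Ser. Anal.* **8**, 21–38.

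[4] Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

[5] Davies, P.L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1–65.

[6] Deb, N., Kuceyeski, A. and Basu, S. (2024). Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128.

[7] Dempster, A.P. (1972). Covariance selection. *Biometrics* **28**, 157–175.

[8] Eichler, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. *J. Multivariate Anal.* **99**, 968–1009.

[9] Hsieh, M.-C. and Hurvich, C. (2026). On the expectation of the local-to-zero cross-validated log likelihood criterion for bandwidth selection in kernel spectral estimation. arXiv:2607.16535.

[10] Hurvich, C.M. (1985). Data-driven choice of a spectrum estimate: extending the applicability of cross-validation methods. *J. Am. Stat. Assoc.* **80**, 933–940.

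[11] Jung, A., Hannak, G. and Görtz, N. (2015). Graphical LASSO based model selection for time series. *IEEE Signal Process. Lett.* **22**, 1781–1785.

[12] Krampe, J. and Paparoditis, E. (2022). Frequency domain statistical inference for high-dimensional time series. arXiv:2206.02250.

[13] Matsuda, Y., Yajima, Y. and Tong, H. (2006). Selecting models with different spectral density matrix structures by the cross-validated log likelihood criterion. *Bernoulli* **12**, 221–249. Manuscript version: *On characterizations of spectral density matrices by cross validated log likelihood criterion*.

[14] Robinson, P.M. (1991). Automatic frequency domain inference on semiparametric and nonparametric models. *Econometrica* **59**, 1329–1363.

[15] Yajima, Y. and Matsuda, Y. (2009). On nonparametric and semiparametric testing for multivariate linear time series. *Ann. Statist.* **37**, 3529–3554.
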